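# RESOLVENT STEPS VERSUS FIXED POINT STEPS IN GENERALIZED PROXIMAL POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized regularization proximal point method of Boikanyo and Moroşanu combines the resolvents $J_\beta$ of a maximal monotone operator $A$ with a nonexpansive map $T$ that fixes every zero of $A$. We ask how often each must be evaluated to find $x$ with $\|x-J_\beta x\|\le\varepsilon$ and $\|x-Tx\|\le\delta$, when a zero lies within distance $R$ of a given point. For deterministic methods with a bounded number of steps in an infinite dimensional Hilbert space, the worst case requires
$$\frac{R^2}{2\varepsilon(2\varepsilon+\delta)}\ \text{ evaluations of }J_\beta\qquad\text{and}\qquad\frac{R^2}{\delta(2\varepsilon+\delta)}\ \text{ evaluations of }T.$$
These numbers are asymptotically exact as $(\varepsilon+\delta)/R\to0$, uniformly in $\varepsilon/\delta$, and a single method attains both. Varying the resolvent parameter does not help if $J_\mu$ is charged as $\mu/\beta$ evaluations. For the error-free regularization method we deduce a lower bound on the product of its two worst-case residuals, valid for all control parameters and asymptotically sharp within a factor of two.

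*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09, 90C60.

*Key words and phrases.* Maximal monotone operator, nonexpansive map, resolvent, regularization method, Halpern iteration, oracle complexity.

## 1. INTRODUCTION

In what follows, $H$ is a real Hilbert space whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A map $T:H\to H$ is nonexpansive when it is $1$-Lipschitz, and $\operatorname{Fix}(T)$ is its set of fixed points. An operator $A:D(A)\subset H\to2^H$ is monotone when $\langle x-y,x'-y'\rangle\ge0$ for all $x'\in Ax$ and $y'\in Ay$. By Minty's theorem [13], such an operator is maximal monotone exactly when $I+A$ is onto. In that case the resolvent $J_\beta=J^A_\beta:=(I+\beta A)^{-1}$ is defined on $H$ for each $\beta>0$. Both $J_\beta$ and $2J_\beta-I$ are nonexpansive, with fixed point set $F:=A^{-1}(0)$.

The proximal point algorithm of Martinet [12] and Rockafellar [16] approximates a point of $F$ in the weak topology. Strong convergence is obtained from the regularization method of Lehdili and Moudafi [9] and Xu [18],
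$$x_{n+1}=J_{\beta_n}(\alpha_nu+(1-\alpha_n)x_n+e_n),\tag{1}$$
where $u\in H$ is given and $(e_n)$ is a sequence of errors. Boikanyo and Moroşanu [1] inserted a nonexpansive map $T$ into (1):
$$x_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nx_n+\gamma_nTx_n+e_n),\tag{2}$$
with $\alpha_n,\lambda_n,\gamma_n\ge0$ and $\alpha_n+\lambda_n+\gamma_n=1$. Suppose that $\emptyset\ne F\subset\operatorname{Fix}(T)$. They proved in [2, Theorem 6] that $(x_n)$ converges strongly to the projection $P_Fu$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\beta_n>0$, and $\|e_n\|$ is summable or $o(\alpha_n)$.

One may regard $T$ as a priori information on the solutions, such as the projection onto a closed convex set known to contain $F$ (compare [3]). It affects neither the limit nor the conditions on the parameters. After finitely many steps, however, it matters, because an approximate zero of $A$ need not be an approximate fixed point of $T$. This leads to the problem
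$$\text{find }x\in H\text{ such that }\quad\|x-J_\beta x\|\le\varepsilon\quad\text{and}\quad\|x-Tx\|\le\delta.\tag{3}$$
*How much work must be spent on $A$, and how much on $T$, to solve (3)?*

Let $\|u-P_Fu\|\le R$. For the first inequality alone the answer is known. About $R/\varepsilon$ evaluations of $J_\beta$ suffice, by the results of Lieder [11] on Halpern's iteration [5] and of Kim [6]. Park and Ryu [15] showed that no deterministic method does better in high dimension; see [19] for a classification of optimal methods. For two nonexpansive maps with a common fixed point, Leuştean and Pinto [10, Proposition 3.9] obtained quadratic rates, even in CAT(0) spaces. For (3) these give $O(R^2/\min\{\varepsilon,\delta\}^2)$ evaluations of each map. Counting two oracles separately is familiar in convex optimization from Lan's gradient sliding [8], but we know of no published result that determines the two counts for (3).

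To make the question precise, fix $u\in H$ and $R,\beta,\varepsilon,\delta>0$. Call $(A,T)$ *admissible* if $A$ is maximal monotone, $T$ is nonexpansive, $\emptyset\ne F\subset\operatorname{Fix}(T)$ and $\|u-P_Fu\|\le R$. A *method* is a deterministic rule that learns about the pair only by requesting values $Ty$ or $J_\mu y$. The point $y\in H$ and the parameter $\mu>0$ may depend in any way on earlier answers. The method returns a point after at most $\nu$ requests, all with $\mu\le\nu$, where $\nu<\infty$ is arbitrary but independent of the pair.

Let $N_T$ be the number of requests to $T$, and let $N_A$ be the sum of $\mu/\beta$ over the requests to resolvents. If only $J_\beta$ is used, $N_A$ is simply the number of its evaluations. Large parameters have to be charged for, since $J_\mu u\to P_Fu$ as $\mu\to\infty$. Put
$$N_A^*:=\frac{R^2}{2\varepsilon(2\varepsilon+\delta)},\qquad N_T^*:=\frac{R^2}{\delta(2\varepsilon+\delta)}.\tag{4}$$

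We construct a method that solves (3) with $N_A\le(1+o(1))N_A^*$ and $N_T\le(1+o(1))N_T^*$ as $(\varepsilon+\delta)/R\to0$, uniformly in $\varepsilon/\delta$ (Theorem 4). In infinite dimensions we show that neither number can be lowered by more than one, however much is spent on the other (Theorem 5). For example, fix a small $\delta$ and let $\varepsilon\to0$. The number of evaluations of $T$ then stays close to $R^2/\delta^2$. The resolvent count keeps the order $1/\varepsilon$, but is about $R/(2\delta)$ times what it would be without the second inequality in (3). Theorem 7 gives the consequences for the scheme (2).

## 2. PRELIMINARY RESULTS

We need three lemmas. The second estimate of Lemma 1 is due to Lieder [11]. The proof is the usual Lyapunov argument (see [4, 15]), which also yields the third estimate.

**Lemma 1.** *Let $W$ be a nonexpansive map of a Hilbert space, let $Wp=p$ and $\|y_0-p\|\le D$, and define the Halpern iterates of $W$ from $y_0$ by*
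$$y_{n+1}=\tfrac1{n+2}\,y_0+\tfrac{n+1}{n+2}\,Wy_n.$$
*Then for all $n\ge0$,*
$$\|y_n-p\|\le D,\qquad\|y_n-Wy_n\|\le\frac{2D}{n+1},\qquad\|y_n-p\|^2-\|Wy_n-p\|^2\le\frac{D^2}{n+1}.\tag{5}$$

*Proof.* The first estimate follows by induction. Put $r_n=y_n-Wy_n$, $d_n=y_{n+1}-y_n$ and
$$\ell_n=n(n+1)\|r_n\|^2+2(n+1)\langle r_n,y_n-y_0\rangle.$$
The recursion gives $y_n-y_0=-(n+2)d_n-(n+1)r_n$ and $y_{n+1}-y_0=-(n+1)(d_n+r_n)$. Substituting these, we find
$$\ell_{n+1}-\ell_n=(n+1)(n+2)\big(\|Wy_{n+1}-Wy_n\|^2-\|d_n\|^2\big)\le0.$$
Hence $\ell_n\le\ell_0=0$, and so
$$0\le\|y_n-p\|^2-\|Wy_n-p\|^2=2\langle r_n,y_n-p\rangle-\|r_n\|^2\le2D\|r_n\|-(n+1)\|r_n\|^2.$$
This implies the other two estimates. $\square$

The next lemma concerns averages of a perturbed orbit. Averages of unperturbed iterates were used by Kirk [7]. Fix $0<\rho\le1/10$, an integer $k\ge1$ and a nonexpansive map $S:H\to H$. Set
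$$\pi_0=\rho,\qquad\pi_j=\frac\rho k\quad(1\le j<k),\qquad\pi_k=1-2\rho+\frac\rho k,$$
$$K=\sum_{j=1}^kj\pi_j,\qquad\omega_j=\frac1K\sum_{l=j}^k\pi_l\quad(1\le j\le k).$$
Both $(\pi_j)$ and $(\omega_j)$ sum to one, and $(1-2\rho)k\le K\le k$. For $z,w\in H$ define
$$z_0=z,\qquad z_j=Sz_{j-1}+\frac wK,\qquad V(z,w)=\sum_{j=0}^k\pi_jz_j,\qquad M(z,w)=\sum_{j=1}^k\omega_jz_j.\tag{6}$$
Computing $V$ and $M$ takes $k$ evaluations of $S$. Note that
$$w=K(z-Sz)\quad\Longrightarrow\quad V(z,w)=M(z,w)=z.\tag{7}$$
Given two arguments $(z,w)$ and $(\tilde z,\tilde w)$, we write $\Delta$ for the difference between the values of a quantity at the first and at the second.

**Lemma 2.** *For any two arguments,*
$$\|\Delta V\|^2+\frac{\|\Delta w\|^2}K+\rho\|\Delta(z-V)\|^2+\frac\rho2\|\Delta(M-V)\|^2\le\|\Delta z\|^2+2\langle\Delta w,\Delta M\rangle.\tag{8}$$

*Proof.* Since $\|\Delta z_j-\Delta w/K\|\le\|\Delta z_{j-1}\|$, we have
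$$\|\Delta z_j\|^2-\|\Delta z_{j-1}\|^2\le\frac2K\langle\Delta w,\Delta z_j\rangle-\frac{\|\Delta w\|^2}{K^2}.$$
Multiply by $K\omega_j$ and sum over $1\le j\le k$ to get
$$\sum_{j=0}^k\pi_j\|\Delta z_j\|^2-\|\Delta z\|^2\le2\langle\Delta w,\Delta M\rangle-\frac{\|\Delta w\|^2}K.$$
The sum on the left equals $\|\Delta V\|^2+\sum_j\pi_j\|\Delta z_j-\Delta V\|^2$. In the last sum, the term $j=0$ is $\rho\|\Delta(z-V)\|^2$. For $j\ge1$ we have $\omega_j\le1/K\le2/k$, so $\pi_j\ge\rho\omega_j/2$. By convexity, these terms add up to at least $\frac\rho2\|\Delta(M-V)\|^2$. $\square$

The last lemma supplies operators whose resolvents disclose one new direction per evaluation. The idea comes from the shift example of Park and Ryu [15]. The version below accommodates arbitrary resolvent parameters, and has an extra direction $h_0$ along which two such operators can be set against each other.

Let $h_0,\dots,h_N$ be orthonormal, with $N\ge1$, and let $Z$ be their orthogonal complement. Take positive numbers $a,\kappa,b_0,\dots,b_N$, a number $\theta\in(0,1)$, and $v\in Z$ with
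$$\kappa\|v\|^2\le4a^2(1-\theta^2).\tag{9}$$
Put $p_0=0$, $p_j=2a\sqrt{b_j}$ for $j\ge1$, and $p=v+\sum_jp_jh_j$. Let $B$ be the operator whose graph consists of the pairs $(x,x')$ with
$$x=p+z+\sum_{j=0}^N\sqrt{b_j}\,(\phi_j+\phi_{j-1})h_j,\qquad x'=\kappa\Big(z-\frac{\phi_N}av\Big)+\sum_{j=0}^N\frac{\phi_j-\phi_{j-1}}{\sqrt{b_j}}\,h_j,\tag{10}$$
where $z\in Z$ and $\phi_0,\dots,\phi_N\in\mathbb R$ are arbitrary and $\phi_{-1}:=\theta\phi_N$.

**Lemma 3.** (i) *$B$ is maximal monotone and $B^{-1}(0)=\{p\}$.*

(ii) *Let $1\le k\le N$, $\mu=b_k$ and $y\perp h_k,\dots,h_N$. Then $J^B_\mu y$ is given by a formula involving only $y,a,\theta,\kappa$ and $(h_j,b_j)_{j\le k}$.*

(iii) *Let $t>0$, $b_0=(\theta a/t)^2$ and $b_N=1$. If $y\perp h_N$ and $\|y-J_1^By\|\le t$, then*
$$\langle y,h_0\rangle\le t-\frac{\theta^2a^2}t.$$

*Proof.* (i) The graph is a linear subspace translated by $(p,0)$. It is monotone because, by (9),
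$$\langle x-p,x'\rangle=\kappa\|z\|^2-\frac{\kappa\phi_N}a\langle z,v\rangle+(1-\theta^2)\phi_N^2\ge\Big(1-\theta^2-\frac{\kappa\|v\|^2}{4a^2}\Big)\phi_N^2\ge0.$$
The $h_j$-coordinate of $x+x'-p$ is $\big((b_j+1)\phi_j+(b_j-1)\phi_{j-1}\big)/\sqrt{b_j}$. If all these vanish, then
$$|\phi_N|\le\dots\le|\phi_0|\le\theta|\phi_N|,$$
so every $\phi_j$ is zero. Thus these coordinates define a linear bijection of $\mathbb R^{N+1}$ and can be prescribed at will. The $Z$-component of $x+x'$ can then be prescribed by choosing $z$. Hence $I+B$ is onto, and $B$ is maximal monotone. Finally, $x'=0$ forces $\phi_{-1}=\phi_0=\dots=\phi_N$. These numbers are then zero, and so is $z$.

(ii) We solve $x+\mu x'=y$ with $\phi_k=\dots=\phi_N=-a$, so that $\phi_{-1}=-\theta a$. For $j>k$ the $h_j$-coordinates of $x$ and $x'$ vanish. Since $\mu=b_k$, the $h_k$-coordinate of $x+\mu x'$ is $2\sqrt{b_k}(a+\phi_k)=0$, as required. For $0\le j<k$ the equations read
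$$(b_j+\mu)\phi_j+(b_j-\mu)\phi_{j-1}=\sqrt{b_j}\,\big(\langle y,h_j\rangle-p_j\big),$$
and they determine $\phi_0,\dots,\phi_{k-1}$ successively. The $Z$-components of $x$ and $x'$ are $v+z$ and $\kappa(v+z)$. Therefore
$$J^B_\mu y=\frac1{1+\mu\kappa}\Big(y-\sum_{j<k}\langle y,h_j\rangle h_j\Big)+\sum_{j=0}^k\Big(p_j+\sqrt{b_j}\,(\phi_j+\phi_{j-1})\Big)h_j.\tag{11}$$

(iii) Take $k=N$ in (ii), with $x=J_1^By$ and $x'=y-x$. By (10),
$$b_0\langle x',h_0\rangle-\langle x,h_0\rangle=-2\sqrt{b_0}\,\phi_{-1}=2\theta a\sqrt{b_0}.$$
Consequently
$$\langle y,h_0\rangle=(b_0+1)\langle x',h_0\rangle-2\theta a\sqrt{b_0}\le(b_0+1)t-2\theta a\sqrt{b_0}=t-\frac{\theta^2a^2}t.\qquad\square$$

## 3. MAIN RESULTS

We begin with the method that attains both numbers in (4). It alternates runs of the two maps, with lengths inversely proportional to the tolerances. An auxiliary vector $w$ pushes the two runs in opposite directions and is adjusted until they have nearly the same mean. It acts as a multiplier for a consensus constraint, as in Spingarn's method of partial inverses [17].

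**Theorem 4.** *Let $0<\rho\le1/10$ and $2\varepsilon+\delta\le\rho^4R/100$. There is a method, using only $J_\beta$ and $T$, that solves (3) for every admissible pair with*
$$N_A\le(1+18\rho)N_A^*\qquad\text{and}\qquad N_T\le(1+18\rho)N_T^*.$$

*Proof.* Assign the tolerance $2\varepsilon$ to $2J_\beta-I$ and the tolerance $\delta$ to $T$. Name these maps $S_1,S_2$ so that their tolerances satisfy $\tau_1\le\tau_2$, and put $s=\tau_1+\tau_2$. Both maps fix $p:=P_Fu$. We have to find $x$ with $\|x-S_ix\|\le\tau_i$ for $i=1,2$, using at most $(1+18\rho)R^2/(s\tau_i)$ evaluations of $S_i$.

STEP 1: *The method.* Set
$$L=\frac{\tau_2}\rho,\qquad k_i=\Big\lceil\frac L{\tau_i}\Big\rceil,\qquad n=\Big\lceil\frac{(1+\rho)R^2}{(1-3\rho)^2sL}\Big\rceil,\qquad\eta=\frac\rho5.$$
Let $K_i,V_i,M_i$ be the objects in (6) for $S=S_i$ and $k=k_i$. Since $L/\tau_i\ge1/\rho$, we have
$$(1-2\rho)\frac L{\tau_i}\le K_i\le k_i\le(1+\rho)\frac L{\tau_i}.\tag{12}$$
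For $(z,w)\in H\times H$ put
$$z'=V_1(z,w),\qquad m_1=M_1(z,w),\qquad z''=V_2(z',-w),\qquad m_2=M_2(z',-w),$$
and define
$$d=m_1-m_2,\qquad W(z,w)=(z'',\,w-\eta d).$$
The method first computes the Halpern iterate of $W$ from $(u,0)$ with index $n-1$. Calling this iterate $(z,w)$, it then forms the map
$$\Phi y=\frac{z+w+K_1S_1y}{1+K_1}$$
and returns the Halpern iterate $x$ of $\Phi$ from $z$ with index $k_1$.

In all, $S_i$ is evaluated at most $nk_i$ times. As $R^2/(sL)\ge\rho R^2/s^2\ge1/\rho$, rounding up in the definition of $n$ costs a factor of at most $1+\rho$. Thus
$$nk_i\le\frac{(1+\rho)^3}{(1-3\rho)^2}\cdot\frac{R^2}{s\tau_i}\le(1+18\rho)\frac{R^2}{s\tau_i}.$$
The last inequality holds at $\rho=0$ and $\rho=1/10$, hence between them by convexity. It remains to estimate the two residuals.

STEP 2: *A bound on $w$.* Give $H\times H$ the Hilbert norm $|(z,w)|^2=\|z\|^2+\|w\|^2/\eta$, and let $\sigma=1/K_1+1/K_2$. For any two arguments of $W$, adding the inequalities (8) for the two runs gives
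$$\|\Delta z''\|^2+\sigma\|\Delta w\|^2+\rho Q\le\|\Delta z\|^2+2\langle\Delta w,\Delta d\rangle,$$
where
$$Q=\|\Delta(z-z')\|^2+\tfrac12\|\Delta(m_1-z')\|^2+\|\Delta(z'-z'')\|^2+\tfrac12\|\Delta(m_2-z'')\|^2.$$
Since $d=(m_1-z')+(z'-z'')-(m_2-z'')$, the Cauchy–Schwarz inequality gives $\|\Delta d\|^2\le5Q$. Hence $\eta\|\Delta d\|^2\le\rho Q$, and expanding $\|\Delta w-\eta\Delta d\|^2/\eta$ we obtain
$$|\Delta W|^2+\sigma\|\Delta w\|^2\le|\Delta(z,w)|^2.\tag{13}$$
So $W$ is nonexpansive, and it fixes $(p,0)$ by (7).

From now on $(z,w)$ is the iterate computed by the method, and $z',z'',m_1,m_2,d$ are the associated vectors. Lemma 1, together with (13) for the arguments $(z,w)$ and $(p,0)$, yields
$$\sigma\|w\|^2\le\frac{R^2}n,\qquad\|z-z''\|^2+\eta\|d\|^2\le\frac{4R^2}{n^2}.\tag{14}$$
By (12), $\sigma\ge s/((1+\rho)L)$. The choice of $n$ therefore ensures that
$$\|w\|\le(1-3\rho)L.\tag{15}$$

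STEP 3: *The residual of $S_2$ at $m_1$.* Let $g=w+K_2(m_1-S_2m_1)$. Apply (8) to each run, taking $(m_1,K_i(m_1-S_im_1))$ as the second argument and using (7). For the first run $\Delta M=0$, and
$$\|z-m_1\|^2\le3\big(\|z-z'\|^2+\tfrac12\|m_1-z'\|^2\big).$$
For the second run $\Delta w=-g$ and $\Delta M=-d$. We get
$$\|z'-m_1\|^2+\eta\|z-m_1\|^2\le\|z-m_1\|^2,$$
$$\|z''-m_1\|^2+\frac{\|g\|^2}{K_2}\le\|z'-m_1\|^2+2\langle g,d\rangle.$$
Put $X=\big(\eta\|z-m_1\|^2+\|g\|^2/K_2\big)^{1/2}$. Adding the two inequalities, and using (14) and $K_2\ge1$, we find
$$X^2\le2\langle z-m_1,z-z''\rangle+2\langle g,d\rangle\le2X\Big(\frac{\|z-z''\|^2}\eta+K_2\|d\|^2\Big)^{1/2}\le\frac{4RX}n\sqrt{\frac{K_2}\eta}.$$
With $E:=4R\sqrt{K_2}/(\eta n)$, it follows that
$$\|z-m_1\|\le E,\qquad\|m_1-S_2m_1\|\le\frac{\|w\|}{K_2}+E.\tag{16}$$
Moreover, $K_2\le1.1/\rho$ and $n\ge\rho R^2/(s\tau_2)$, so $E\le21\rho^{-5/2}s\tau_2/R$. Since $s\le\rho^4R/100$ and $\rho\le1/10$, this gives
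$$11E\le\rho\tau_2.\tag{17}$$

STEP 4: *The residuals at $x$.* The strict contraction $\Phi$ has a fixed point $y$, which satisfies
$$y-z=w-K_1(y-S_1y).$$
Apply (8) to the first run, with $(y,K_1(y-S_1y))$ as the second argument. Discarding the left-hand side, we get
$$0\le\|z-y\|^2+2\langle y-z,m_1-y\rangle=-\|y-z\|^2+2\langle y-z,m_1-z\rangle.$$
Hence $\|y-z\|\le2E$ by (16). Lemma 1 for $\Phi$ now shows that $\|x-z\|\le4E$ and, as $K_1\le k_1$, that $(1+K_1)\|x-\Phi x\|\le4E$. From the identity
$$K_1(x-S_1x)=w-(x-z)+(1+K_1)(x-\Phi x)$$
and from (12), (15) and (17), we conclude that
$$\|x-S_1x\|\le\frac{\|w\|+8E}{K_1}\le\frac{(1-2\rho)L}{K_1}\le\tau_1.$$
Finally, $\|x-m_1\|\le5E$ and $I-S_2$ is $2$-Lipschitz. Thus (16) gives
$$\|x-S_2x\|\le\frac{\|w\|}{K_2}+11E\le\frac{1-3\rho}{1-2\rho}\,\tau_2+\rho\tau_2\le\tau_2.\qquad\square$$

The converse needs no smallness assumption on $\varepsilon$ and $\delta$, and it allows arbitrary prices for the two kinds of evaluation. Its proof uses the resisting oracle technique of Nemirovsky and Yudin [14].

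**Theorem 5.** *Let $H$ be infinite dimensional. Suppose that a method solves (3) for every admissible pair for which $F=\operatorname{Fix}(T)$ is a single point. Then for all $c_1,c_2\ge0$,*
$$\sup\big[c_1(N_A+1)+c_2(N_T+1)\big]\ge c_1N_A^*+c_2N_T^*,\tag{18}$$
*where the supremum is taken over these pairs. In particular, $\sup N_A\ge N_A^*-1$ and $\sup N_T\ge N_T^*-1$.*

*Proof.* After a translation, and after replacing $A$ by $\beta A$, we may assume that $u=0$ and $\beta=1$. Since $N_A$ and $N_T$ are bounded, it suffices by continuity to treat $c_1,c_2>0$.

Let $C$ be the supremum in (18). Modify the method so that it stops and returns $0$ whenever it has no instruction, or its next request would exceed the bound $\nu$ or raise $c_1(N_A+1)+c_2(N_T+1)$ above $C$. This changes nothing for the pairs under consideration.

Fix $\theta\in(0,1)$ and a unit vector $h$. Put $t_1=\varepsilon$, $t_2=\delta/2$, and
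$$a_i=\frac R2\sqrt{\frac{c_i}C},\qquad\kappa=\frac{4(1-\theta^2)\min\{a_1^2,a_2^2\}}{R^2}.$$
We build two lists $(h^i_j,b^i_j)_{j\ge0}$, $i=1,2$, while answering the requests. They begin with
$$h^1_0=h,\qquad h^2_0=-h,\qquad b^i_0=(\theta a_i/t_i)^2.$$
By a *new vector* we mean a unit vector orthogonal to all vectors already in either list and to all points submitted so far, including the current one.

When $J_\mu y$ is requested, append a new vector and the number $\mu$ to the first list. Answer with the right-hand side of (11) for this list, with $a=a_1$. When $Ty$ is requested, append a new vector and the number $1$ to the second list. Compute the right-hand side $\xi$ of (11) for this list, with $a=a_2$ and $\mu=1$, and answer $2\xi-y$. When the method returns $x$, regard $x$ as submitted and append to each list one more new vector and the number $1$.

Now put
$$q_i=2a_i\sum_{j\ge1}\sqrt{b^i_j}\,h^i_j,\qquad p=q_1+q_2.$$
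Then
$$\|p\|^2=4a_1^2(N_A+1)+4a_2^2(N_T+1)\le R^2.$$
Let $B_1$ be the operator (10) for the first list, with $a=a_1$ and $v=q_2$. Let $B_2$ be the one for the second list, with $a=a_2$ and $v=q_1$. Condition (9) holds for both, because $\|q_i\|\le R$. Define
$$A=B_1,\qquad T=2J_1^{B_2}-I.$$
By Lemma 3(i), this pair is admissible and $F=\operatorname{Fix}(T)=\{p\}$.

Each submitted point is orthogonal to the vector appended for it and to all later vectors. By Lemma 3(ii), all our answers are therefore the true values for $(A,T)$. So $x$ is the output of the method for this pair, and it satisfies (3). This means that $\|x-J_1^{B_i}x\|\le t_i$ for $i=1,2$. Lemma 3(iii) gives
$$\langle x,h\rangle\le t_1-\frac{\theta^2a_1^2}{t_1},\qquad-\langle x,h\rangle\le t_2-\frac{\theta^2a_2^2}{t_2}.\tag{19}$$
Adding these inequalities and inserting the values of $a_i$, we obtain
$$C\ge\theta^2\sum_{i=1}^2\frac{c_iR^2}{4t_i(t_1+t_2)}=\theta^2\big(c_1N_A^*+c_2N_T^*\big).$$
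Letting $\theta\to1$ completes the proof. $\square$

**Remark 6.** The bound $\sup N_A\ge N_A^*-1$ persists when $T$ is known in advance to be the reflection in a given closed hyperplane through $u$. Indeed, take $h$ normal to the hyperplane and use only the first list, with $v=0$, $\kappa=1$ and $4a_1^2=R^2/\sup(N_A+1)$. The second inequality in (19) is then replaced by $-\langle x,h\rangle\le\delta/2$. Thus a single known linear equation, satisfied by all zeros of $A$, already accounts for the full resolvent cost.

We now return to the scheme (2), with $x_0=u$, all $e_n=0$, and control parameters that do not depend on the pair. For $n\ge1$, its worst-case residuals over all admissible pairs are
$$\varepsilon_n=\sup\operatorname{dist}(0,Ax_n),\qquad\delta_n=\sup\|x_n-Tx_n\|.$$
They are finite, since the iterates and the arguments of the resolvents stay within distance $R$ of $P_Fu$.

**Theorem 7.** (i) *If $H$ is infinite dimensional, then for every choice of the control parameters and every $n\ge1$,*
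$$\varepsilon_n\delta_n\ge\frac{R^2}{2(\beta_0+\dots+\beta_{n-1})}.$$

(ii) *Let $\mu>0$ and $0<\gamma\le1$. Choose $\alpha_n=1/(n+1)$, $\beta_n=\mu$, $\gamma_n=\gamma(1-\alpha_n)$ and $\lambda_n=(1-\gamma)(1-\alpha_n)$. Then for every $n\ge1$,*
$$\mu\varepsilon_n\le R\sqrt{\frac\gamma n}+\frac{2R}n,\qquad\delta_n\le\frac R{\sqrt{\gamma n}}+\frac{2R}n.$$
*In particular,*
$$\varepsilon_n\delta_n\le\Big(1+\frac2{\sqrt{\gamma n}}\Big)^2\frac{R^2}{\beta_0+\dots+\beta_{n-1}}.$$

*Proof.* (i) If $x'\in Ax$, then $x=J_\beta(x+\beta x')$, whence $\|x-J_\beta x\|\le\beta\|x'\|$. Take $\varepsilon'>\varepsilon_n$ and $\delta>\delta_n$. For every $\beta>0$, the first $n$ steps of (2) form a method that solves (3) with $\varepsilon=\beta\varepsilon'$. By Theorem 5,
$$\beta_0+\dots+\beta_{n-1}+\beta\ge\frac{R^2}{2\varepsilon'(2\beta\varepsilon'+\delta)}.$$
Let $\beta\to0$, and then $\varepsilon'\downarrow\varepsilon_n$ and $\delta\downarrow\delta_n$.

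(ii) Write $x_{n+1}=J_\mu y_n$, where $y_n$ is the argument of the resolvent in (2). The $y_n$ are the Halpern iterates from $u$ of the nonexpansive map
$$W=((1-\gamma)I+\gamma T)J_\mu,$$
which fixes $p=P_Fu$. Put
$$g=y_{n-1}-x_n\in\mu Ax_n,\qquad f=x_n-Tx_n,\qquad r=y_{n-1}-Wy_{n-1}=g+\gamma f.$$
The monotonicity of $A$ and the nonexpansiveness of $T$ give, respectively,
$$\|x_n-p\|^2\le\|y_{n-1}-p\|^2-\|g\|^2,$$
$$\|Wy_{n-1}-p\|^2\le\|x_n-p\|^2-\gamma(1-\gamma)\|f\|^2.$$
By Lemma 1, $\|r\|\le2R/n$ and
$$(1-\gamma)\|r\|^2+\gamma\|f-r\|^2=\|g\|^2+\gamma(1-\gamma)\|f\|^2\le\frac{R^2}n.$$
Thus $\|f-r\|\le R/\sqrt{\gamma n}$. The estimates follow from $f=r+(f-r)$ and $g=(1-\gamma)r-\gamma(f-r)$. $\square$

**Remark 8.** The parameters in Theorem 7(ii) satisfy the hypotheses of [2, Theorem 6], so the iterates also converge strongly to $P_Fu$. The weight $\gamma$, which plays no role in that theorem, trades one residual bound against the other. With $\gamma=1$ and $\mu=\beta\delta/\varepsilon$, the scheme solves (3) in $(1+o(1))R^2/\delta^2$ steps as $\delta/R\to0$. If also $\varepsilon/\delta\to0$, it therefore has $N_T=(1+o(1))N_T^*$ and $N_A=(2+o(1))N_A^*$.

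**Remark 9.** The proof of Theorem 4 uses only a common fixed point of $J_\beta$ and $T$ within distance $R$ of $u$. In Hilbert spaces it thus replaces the quadratic counts of [10] by two separate counts, which are asymptotically exact in infinite dimensions. By Theorem 5, the stronger assumption $F\subset\operatorname{Fix}(T)$ of [1, 2] does not lower them. We have not treated randomized methods or spaces of fixed finite dimension, and we do not determine the best constants when $\varepsilon$ or $\delta$ is comparable to $R$.
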